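# Two Derivatives Are the Threshold for Efficient Minimization of the Normalized Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a graph cut objective on a finite sample is NP-hard, yet some polynomial-time clustering algorithms are statistically consistent. We ask whether the hardness has disappeared or has moved into the sample size. For the normalized cut of a density, which is the population objective of neighborhood graphs, the answer changes abruptly at two derivatives. Fix a dimension $4\le d\le 7$. If the density has a Lipschitz gradient, a polynomial-time algorithm converges at a polynomial rate. For every Hölder smoothness $\alpha<2$, polynomial rates remain statistically possible, but no polynomial-time algorithm attains one unless NP = RP. Under the randomized exponential time hypothesis, the best polynomial-time rate then lies between two powers of $1/\log n$, whose exponents grow like $1/(2-\alpha)$ at the threshold. The same statements hold for $d\ge8$ among densities whose optimal boundary is uniformly regular.

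## 1 Introduction

Many clustering methods minimize an objective function such as the normalized cut. Over all partitions of $n$ data points this problem is NP-hard. Von Luxburg, Bubeck, Jegelka and Kaufmann (2007) showed that a statistician can avoid it. If the target is the best partition of the underlying space, a search through polynomially many candidates is enough for consistency. Their candidates are the labelings of about $\log n$ Voronoi cells, so the resolution improves only logarithmically with the sample size. This leaves a basic question open. Is slow convergence the price of polynomial time, or can a better class of candidates remove the hardness?

We study this question for neighborhood graphs, which those authors use in their experiments. As the neighborhoods shrink, the normalized cut converges to a weighted isoperimetric functional of the density (Maier et al., 2013). Minimizers of balanced graph cuts are known to be consistent for such functionals (Arias-Castro et al., 2012; García Trillos et al., 2016; Müller and Penrose, 2020), and García Trillos et al. (2022) proved polynomial rates for Cheeger cuts. These results assume that the discrete problem has been solved. Spectral clustering is efficient, but its guarantees for this objective are of Cheeger type and do not give convergence to the optimum (Chu et al., 2023).

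We show that the answer is determined by the smoothness $\alpha$ of the density. The table gives our rates for the excess normalized cut of two clusters in a fixed dimension $4\le d\le7$.

| | $\alpha=2$ | $0<\alpha<2$ |
|---|---|---|
| Attained with unlimited time | $(\log n/n)^{2/(4+d)}$ | $(\log n/n)^{\alpha/(2\alpha+d)}$ |
| Attained in polynomial time | $(\log n/n)^{2/(4+d)}$ | $(\log\log n/\log n)^{\frac{2\alpha}{(2-\alpha)(d-1)}}$ |
| Impossible in polynomial time, if NP ≠ RP | | $n^{-c}$ for every $c>0$ |
| Impossible in polynomial time, under rETH | | $(\log n)^{-\frac{60}{2-\alpha}-200d}$ |

Here rETH is the randomized exponential time hypothesis. Below two derivatives, accuracy $\varepsilon$ can be reached with a number of samples polynomial in $1/\varepsilon$, while efficient algorithms need exponentially many. At two derivatives this exponential gap closes.

The reason for the threshold is as follows. The height $u$ of an optimal boundary solves an elliptic equation whose forcing term contains the gradient of the density. If this gradient is Lipschitz, the objective is convex in $u$ except in boundedly many directions, which can be enumerated. If it is not Lipschitz, solutions can split and merge again. We use such splittings to build many binary choices into the boundary and to encode an NP-complete problem in them.

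## 2 Seeded boundary clustering

Let $X_1,\dots,X_n$ be drawn i.i.d. from a density $p$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$. A clustering is a set $S$ of finite perimeter with Lebesgue measure $0<|S|<1$. We write $\partial^*S$ for its reduced boundary, $\nu$ for the outer normal, and $\operatorname{Per}(S;R)$ for the area of $\partial^*S\cap R$ (see Maggi, 2012). Fix rational numbers $a,b>0$ and define

$$\operatorname{cut}(S)=\int_{\partial^*S}p^a,\qquad \operatorname{vol}(S)=\int_Sp^b,\qquad \operatorname{Ncut}_p(S)=\operatorname{cut}(S)\Big(\frac1{\operatorname{vol}(S)}+\frac1{\operatorname{vol}(S^c)}\Big).$$

The choice $(a,b)=(2,2)$ corresponds to $r$-neighborhood graphs, and $(1-1/d,1)$ to $k$-nearest neighbor graphs. Let $\operatorname{Ncut}_p^*$ be the infimum over all clusterings.

For rational $\alpha\in(0,2]$, let $\mathcal P(\alpha,L)$ consist of the continuous densities with $1/L\le p\le L$ and

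$$|p(x+x')+p(x-x')-2p(x)|\le L|x'|^\alpha\quad\text{for all }x,x'.\tag{1}$$

This is the usual Hölder–Zygmund scale, and $\alpha=2$ means that $\nabla p$ is Lipschitz. Unless stated otherwise, constants $c,C>0$ depend only on $d,a,b$ and the parameters of the class.

Testing with a slab gives $\operatorname{Ncut}^*_p\le C$. By the isoperimetric inequality, every nearly optimal set therefore satisfies

$$c\le|S|\le1-c,\qquad\operatorname{Per}(S)\le C.\tag{2}$$

Minimizers exist by compactness and lower semicontinuity.

An algorithm may use random bits and read binary digits of the sample. It runs in *polynomial time* if it outputs a description of a set $S_n$ in time $\operatorname{poly}(n)$, and if from this description a union of grid cubes within volume $\delta$ of $S_n$ can be computed in time $\operatorname{poly}(n,1/\delta)$. It has *rate* $\varepsilon_n$ on a class if, for all large $n$ and all $p$ in the class,

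$$\mathbb P\big(\operatorname{Ncut}_p(S_n)-\operatorname{Ncut}_p^*\le C\varepsilon_n\big)\ge2/3.$$

We describe boundaries by their height over a reference surface. Let $\varphi$ be a trigonometric polynomial with rational coefficients such that $\min\varphi<-3$, $\max\varphi>3$, and $\nabla\varphi\ne0$ on $\{|\varphi|\le3\}$. Put $\Sigma=\{\varphi=0\}$. Let $\Psi(y,t)$ be the flow of $\nabla\varphi/|\nabla\varphi|^2$ started at $y\in\Sigma$, so that $\varphi(\Psi(y,t))=t$. For $u:\mathbb T^d\to[-1,1]$ define

$$S_u=\{\varphi\le-2\}\cup\{\Psi(y,t):y\in\Sigma,\ -2<t<u(y)\}.$$

A *chart* is a triple $(\varphi,B,\gamma)$ with rational $B>0$ and $\gamma\in(0,1)$. It *covers* the sets $S_u$ with $\|u\|_{C^{1,\gamma}}\le B$. An *atlas* $\mathcal A$ is a finite set of charts. The class $\mathcal P(\alpha,L,\mathcal A)$ consists of those $p\in\mathcal P(\alpha,L)$ for which some minimizer is covered by $\mathcal A$. We will see that a suitable atlas imposes no restriction when $d\le7$.

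The algorithm has a bandwidth $h$ and two constants $c_1,C_1$. Put $\Lambda=h^{\alpha-2}$ and $r=c_1\Lambda^{-1/2}$.

1. Compute the kernel density estimate $\hat p(x)=\frac1n\sum_i\kappa_h(x-X_i)$. Here $\kappa$ is an even, compactly supported, piecewise polynomial $C^3$ probability density, and $\kappa_h=h^{-d}\kappa(\cdot/h)$.

2. For each chart, choose seeds $y_1,\dots,y_m\in\Sigma$ that are $r/8$-separated and $r/2$-dense in $\Sigma$. Thus $m\le Cr^{1-d}$. Let $\operatorname{av}_j(u)$ be the average of $u$ over $\Sigma$ with weight $(1-|y-y_j|/r)_+$.

3. Let $\mathcal U$ be the periodic tensor-product cubic splines of mesh $1/M$, where $M=\lceil h^{-3/\gamma}\rceil$, whose B-spline coefficients lie in $[-1,1]$ and differ by at most $B/M$ at adjacent nodes. For every labeling $l\in(h^d\mathbb Z\cap[-1,1])^m$ of the seeds, minimize
$$Q_l(u)=\operatorname{Ncut}_{\hat p}(S_u)+C_1\Lambda\sum_{j=1}^m(\operatorname{av}_j(u)-l_j)^2$$
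over $\mathcal U$ to accuracy $h^2$.

4. Let $\mathcal F_n$ be the class of sets found in Step 3. Return a member $S_n$ that minimizes $\operatorname{Ncut}_{\hat p}$ over $\mathcal F_n$ to accuracy $h^2$.

We call this *seeded boundary clustering*. Like nearest neighbor clustering, it enumerates labelings of seeds. A label now specifies the local height of the boundary.

## 3 Convergence rates of seeded boundary clustering

We begin with two estimates. Both $\kappa_h$ and its second derivatives are even, and the second derivatives integrate to zero. Hence (1) gives

$$\|p*\kappa_h-p\|_\infty\le Ch^\alpha,\qquad\|D^2(p*\kappa_h)\|_\infty\le Ch^{\alpha-2}.\tag{3}$$

Combining this with Landau's inequality $\|\nabla f\|_\infty^2\le C\|f\|_\infty\|D^2f\|_\infty$ and taking $h=|x-x'|$, we obtain

$$|p(x)-p(x')|\le C|x-x'|^{\alpha/2}.\tag{4}$$

These bounds hold for any continuous function bounded by $L$ that satisfies (1), with constants independent of $\alpha$.

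**Theorem 1 (Accuracy and running time)** *Let $d\ge2$, $0<\alpha\le2$, and let $\mathcal A$ be an atlas. There are constants $c_1,C_1,C,h_0$ such that the following holds whenever $(\log n/n)^{1/(2\alpha+d)}\le h\le h_0$. For every $p\in\mathcal P(\alpha,L,\mathcal A)$, with probability at least $1-1/n$,*

$$\operatorname{Ncut}_p(S_n)-\operatorname{Ncut}_p^*\le Ch^\alpha.$$

*The running time is at most $n^C\exp\big(Ch^{-(2-\alpha)(d-1)/2}\log(1/h)\big)$.*

*Proof.* We first bound the estimation error. For $i\le2$, the summands of $D^i\hat p$ are bounded by $Ch^{-d-i}$ and have variance at most $Ch^{-d-2i}$. Bernstein's inequality and a union bound over a grid of mesh $n^{-C}$ give, with probability at least $1-1/n$,

$$\|D^i(\hat p-\mathbb E\hat p)\|_\infty\le Ch^{-i}\sqrt{\log n/(nh^d)}\le Ch^{\alpha-i}.$$

We work on this event. By (3), $\|\hat p-p\|_\infty\le Ch^\alpha$ and $\|D^2\hat p\|_\infty\le C\Lambda$. For small $h_0$ it follows that $1/(2L)\le\hat p\le2L$, that $\|\nabla\hat p\|_\infty\le C\sqrt\Lambda$, and that

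$$\operatorname{Ncut}_{\hat p}(S)=(1+O(h^\alpha))\operatorname{Ncut}_p(S)\quad\text{uniformly in }S.\tag{5}$$

Next we show that $Q_l$ is convex. Consider $C^1$ functions with $|u|\le1$ and $|\nabla u|\le B\sqrt d$. They include $\mathcal U$. In the following computation, gradients and $L^2$ norms are taken on $\Sigma$. The flow lines are orthogonal to the level sets of $\varphi$, so the cut and volume for $\hat p$ have the form

$$\operatorname{cut}(S_u)=\int_\Sigma\hat p(\Psi(y,u))^a\,J_1(y,u)\sqrt{1+\langle\nabla u,\Gamma(y,u)\nabla u\rangle}\;dy,$$

$$\operatorname{vol}(S_u)=\operatorname{vol}(\{\varphi<0\})+\int_\Sigma\int_0^{u(y)}\hat p(\Psi(y,t))^bJ_2(y,t)\,dt\,dy.$$

Here $J_1,J_2>0$ and the positive definite tensor $\Gamma$ are smooth and depend only on the chart. The square root is uniformly convex in $\nabla u$ on the bounded range under consideration. Differentiating along a line $u+sv$ gives

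$$\operatorname{cut}''\ge c\|\nabla v\|^2-C\sqrt\Lambda\,\|v\|\|\nabla v\|-C\Lambda\|v\|^2,$$

$$|\operatorname{cut}'|\le C\|\nabla v\|+C\sqrt\Lambda\|v\|,\qquad|\operatorname{vol}'|\le C\|v\|,\qquad|\operatorname{vol}''|\le C\sqrt\Lambda\|v\|^2.$$

The cut and both volumes lie between positive constants. The product rule and Young's inequality therefore yield

$$|\operatorname{Ncut}_{\hat p}'|\le C\sqrt\Lambda\,(\|v\|+\|\nabla v\|),\qquad\operatorname{Ncut}_{\hat p}''\ge c\|\nabla v\|^2-C\Lambda\|v\|^2.\tag{6}$$

For small $c_1$, the patches $\{y\in\Sigma:|y-y_j|<r\}$ are uniformly bi-Lipschitz to Euclidean balls of radius $r$. They cover $\Sigma$ with bounded overlap. Applying the Poincaré inequality to $v-\operatorname{av}_j(v)$ on each patch and summing gives

$$\|v\|^2\le Cr^2\|\nabla v\|^2+C\sum_j\operatorname{av}_j(v)^2.$$

Since $\Lambda r^2=c_1^2$, we conclude that

$$Q_l''\ge(c-Cc_1^2)\|\nabla v\|^2+(2C_1-C)\Lambda\sum_j\operatorname{av}_j(v)^2\ge0$$

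for small $c_1$ and large $C_1$. Section 4 deduces the running time from this convexity.

It remains to bound the approximation error. Let $S_{u^*}$ be a minimizer covered by the atlas. Using the grid values of $u^*$ as B-spline coefficients gives a function $\tilde u\in\mathcal U$. This local approximation scheme reproduces affine functions, so $\|\tilde u-u^*\|_{C^1}\le CM^{-\gamma}\le Ch^3$. By (6), replacing $u^*$ with $\tilde u$ changes $\operatorname{Ncut}_{\hat p}$ by at most $Ch^2$.

Choose labels with $|l_j-\operatorname{av}_j(\tilde u)|\le h^d$. As $m\le Ch^{1-d}$, the penalty of $\tilde u$ is at most $C\Lambda mh^{2d}\le Ch^\alpha$. Penalties are nonnegative, so

$$\operatorname{Ncut}_{\hat p}(S_n)\le Q_l(\tilde u)+2h^2\le\operatorname{Ncut}_{\hat p}(S_{u^*})+Ch^\alpha.$$

Together with (5), this proves the error bound. ∎

To remove the atlas assumption we use the regularity theory of almost minimal boundaries (Tamanini, 1982, 1984). A set $S$ is *almost minimal* with constants $(C,r_0,\gamma)$, $0<\gamma<1/2$, if

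$$\operatorname{Per}(S;O)\le\operatorname{Per}(S';O)+C\rho^{d-1+2\gamma}$$

whenever $O$ is a ball of radius $\rho\le r_0$ and $S\triangle S'$ is compactly contained in $O$. After modification on null sets, such sets have the following properties.

- **(R1)** The reduced boundary is a $C^{1,\gamma}$ hypersurface. If $d\le7$, it is the whole boundary.
- **(R2)** Suppose that $S_i\to S$ in $L^1$, that all these sets are almost minimal with the same constants, and that $\partial S=\partial^*S$. Then for large $i$ the boundaries $\partial S_i$ are hypersurfaces converging to $\partial S$ in $C^1$, with local graph representations bounded in $C^{1,\gamma}$.

**Theorem 2 (Rates in dimensions up to seven)** *Let $2\le d\le7$. For every $\alpha$ and $L$ there is an atlas with $\mathcal P(\alpha,L,\mathcal A)=\mathcal P(\alpha,L)$. On this class, seeded boundary clustering attains:*

*1. the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ for every $\alpha\in(0,2]$;*

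*2. the same rate in polynomial time if $\alpha=2$;*

*3. the rate $(\log\log n/\log n)^{2\alpha/((2-\alpha)(d-1))}$ in polynomial time if $\alpha<2$.*

*For $d\ge8$, the three statements hold on every class $\mathcal P(\alpha,L,\mathcal A)$.*

*Proof.* The rates follow from Theorem 1. For the first two, take $h$ of order $(\log n/n)^{1/(2\alpha+d)}$. For the third, take $h$ of order $(\log\log n/\log n)^{2/((2-\alpha)(d-1))}$.

To construct the atlas, let $\mathcal S$ be the family of all minimizers for densities in $\mathcal P(\alpha,L)$. The densities form a compact set in the uniform norm, by (4). By (2) and lower semicontinuity, minimizers for a convergent sequence of densities have a subsequence converging in $L^1$ to a minimizer for the limit. Hence $\mathcal S$ is compact.

Let $S\in\mathcal S$, and let $S'$ differ from $S$ only in a small ball $O$ of radius $\rho$. Optimality and (2) give $\operatorname{cut}(S)\le\operatorname{cut}(S')+C\rho^d$. Taking $S'=S\setminus O$ shows that $\operatorname{Per}(S;O)\le C\rho^{d-1}$. By (4), $p^a$ varies on $O$ by a factor $1+O(\rho^{\alpha/2})$. Thus all members of $\mathcal S$ are almost minimal with common constants and $\gamma=\alpha/5$. So far $d$ has been arbitrary.

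Now let $d\le7$ and $S\in\mathcal S$. By (R1) and a partition of unity, $S=\{\psi<0\}$ for a $C^1$ function $\psi$ with regular zero set $\partial S$. After scaling, $\nabla\psi\ne0$ on $\{|\psi|\le4\}$ and the range of $\psi$ contains $[-4,4]$. Choose a rational trigonometric polynomial $\varphi$ such that $|\varphi-\psi|<1/2$ everywhere and $\nabla\varphi\cdot\nabla\psi>0$ on $\{|\psi|\le4\}$.

Each flow line $\Psi(y,\cdot)$ then meets $\partial S$ exactly once, transversally, at a height in $(-1/2,1/2)$. By (R2) and the implicit function theorem, a chart $(\varphi,B,\gamma)$ with large $B$ covers an $L^1$-neighborhood of $S$ in $\mathcal S$. Finitely many such neighborhoods cover $\mathcal S$. ∎

## 4 Implementation using convex programming

The atlas and the constants are finite data that do not depend on $n$ or $p$, so they can be built into the algorithm. The surface $\Sigma$ and the flow $\Psi$ are fixed smooth objects. They and their derivatives can be computed to accuracy $\delta$ in time $\operatorname{poly}(1/\delta)$. Seeds are selected greedily from a fine net of $\Sigma$.

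In terms of spline coefficients, $\mathcal U$ is an explicit rational polytope in dimension $M^d=\operatorname{poly}(n)$. The function $Q_l$ has polynomially bounded first and second derivatives in these coefficients. Its value and gradient are expressed through integrals in fixed dimension whose integrands have polynomially bounded Lipschitz constants. Quadrature evaluates them to accuracy $\delta$ in time $\operatorname{poly}(n,1/\delta)$.

Since $Q_l$ is convex, we can use the Frank–Wolfe method. On a polytope of diameter $R$, with Hessian norm at most $H$ and gradient errors at most $\delta$, its error after $T$ steps is $O(HR^2/T+R\delta)$ (Jaggi, 2013). Each step solves one linear program. Accuracy $h^2$ is therefore reached in time $\operatorname{poly}(n)$. We impose this time limit also on the exceptional event in the proof of Theorem 1.

Each chart has at most $(3h^{-d})^m$ labelings, where $m\le Ch^{-(2-\alpha)(d-1)/2}$. This gives the running time in Theorem 1. In particular, the number of seeds is bounded when $\alpha=2$.

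## 5 Hardness below two derivatives

We use rETH through its standard consequence that Clique on $N$ vertices has no bounded-error algorithm with running time $2^{o(N)}$ (Impagliazzo et al., 2001).

**Theorem 3 (No efficient polynomial rate for $\alpha<2$)** *Let $d\ge4$. There is $L_0=L_0(d,a,b)$, and for each $\alpha\in(0,2)$ an atlas $\mathcal A_0$ with one chart, such that the following holds on $\mathcal P(\alpha,L_0,\mathcal A_0)$, and hence on every larger class.*

*1. Unless NP = RP, no polynomial-time algorithm has rate $n^{-c}$ for any $c>0$.*

*2. Under rETH, no polynomial-time algorithm has rate $(\log n)^{-\beta}$ with $\beta=60/(2-\alpha)+200d$.*

*Both statements also hold if the task is only to estimate the number $\operatorname{Ncut}_p^*$, or to approximate some minimizer in the volume of the symmetric difference.*

*Proof.* Let $G=(V,E)$ be a graph on $V=\{1,\dots,N\}$ in which we seek a clique of size $q\le N$. We assume that $N$ is large in terms of $d,a,b,\alpha$. Terms $o(\cdot)$ refer to $N\to\infty$.

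**Step 1: a problem about closed sets.** We use the classical reduction from Clique to the knapsack problem with precedence constraints (see Johnson and Niemi, 1983). Give each vertex the size $s_v=N^2$ and each edge the size $s_e=1$. For $A\subset V\cup E$ write $s(A)=\sum_{j\in A}s_j$, and put

$$s^*=qN^2+\binom q2.$$

Call $A$ *closed* if it contains both endpoints of each of its edges. Since $|E|<N^2$, the equation $s(A)=s^*$ means that $A$ has $q$ vertices and $\binom q2$ edges. The closed sets of size $s^*$ are therefore exactly the $q$-cliques together with their edges.

**Step 2: needles and lenses.** Write points of $\mathbb T^d$ as $(y,t)$, with $y\in\mathbb T^{d-1}$ and $t\in[-1/2,1/2]$. A *needle* is an open ellipsoid in $y$-space with one semi-axis $1/10$ and all others $N^{-4}$. Let $P_v=(v/N,v^2/N^2)/100\in\mathbb R^2$, and give the $i$-th edge the level $H_e=i/(100N^2)$. Since $d-1\ge3$, we can place needles as follows.

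- The needle $U_v$ has center $(P_v,0,\dots,0)$ and points along the third coordinate.
- For $e=\{v,v'\}$ with $v<v'$, the needle $U_e$ has center $(P_v,H_e,0,\dots,0)$ and points along $(P_{v'}-P_v,0,\dots,0)$.

Each $P_v$ is at distance at least $1/(100N^3)$ from any line through two other such points. Hence two needles intersect only if they belong to an edge and one of its endpoints. In that case their axes cross within distance $\sqrt2/100$ of both centers.

Write $U_j=\{g_j>0\}$, where $g_j$ is the quadratic polynomial with maximum 1 at the center. If $v\in e$, then $g_v,g_e\ge1/2$ on the ball $O_{ve}$ of radius $N^{-4}/4$ around the crossing point. Define

$$k=\Big\lceil\frac2{2-\alpha}\Big\rceil\ge2,\qquad\tau=N^{-7k-40d},\qquad f_j=\tau s_j(g_j)_+^k.$$

The needles are congruent, so $I=\int(g_j)_+^k$ does not depend on $j$. It satisfies $N^{-4d}\le I=o(1)$. Put $\omega=\tau I$.

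Set $u_e=f_e$ for edges and $u_v=-f_v$ for vertices. The *lens*

$$Y_j=\{(y,t):y\in U_j,\ 0<t/u_j(y)<1\}$$

has volume $\omega s_j$. Edge lenses lie above the plane $t=0$, and vertex lenses lie below it. With $f_+=\sum_ef_e$ and $f_-=\sum_vf_v$, associate to each $A\subset V\cup E$ the clustering

$$S_A=\{-1/2<t<-f_-(y)\}\cup\bigcup_{j\in A}Y_j.$$

**Step 3: the density.** We construct a weight $w$ and let $p$ be proportional to $w^{1/a}$. Let $W$ be a large integer, to be fixed in Step 6 in terms of $d,a,b$, and put $\eta=1/W$. The two *valleys* are the regions where $t$ is within $\eta$ of $0$ or of $1/2$ modulo 1. The rest of the torus consists of the two *bulks* $\Omega_-\subset\{t<0\}$ and $\Omega_+\subset\{t>0\}$.

Fix a $C^3$ function $w_0(t)$ of period $1/2$ that equals $W$ on the bulks, satisfies $1+t^2\le w_0\le W$ for $|t|\le\eta$, and equals $1+t^2$ for $|t|\le\eta/2$. Fix a $C^3$ bump $\sigma(t)$ of integral 1 supported in $\Omega_+$. Both can be taken piecewise polynomial with rational coefficients. Define $w_1$ by

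$$w_1^{b/a}=w_0^{b/a}+2\omega(s^*-N^3)\sigma.$$

This small correction will make the sets of size $s^*$ balanced.

Let $\chi(s)=(1-4(s-1)^2)_+^4$, and let $e_t$ be the unit vector in direction $t$. For $y\in U_j$ define

$$\xi_j=(t-u_j)\,\chi(t/u_j)\,\frac{\nabla u_j}{1+|\nabla u_j|^2},\qquad z_j=(-\partial_t\xi_j,\ \operatorname{div}_y\xi_j),$$

$$F_j=|e_t+z_j|-1-t^2\chi(t/u_j).$$

Extend these functions by zero. They vanish outside the *zone* $\{y\in U_j,\ 0<t/u_j<3/2\}$. The zones are disjoint, lie in $\{|t|\le\eta/2\}$, and have total volume at most $3\tau N^3$. Finally, put

$$w=w_1+\sum_jF_j,\qquad Z=\zeta(t)e_t+\sum_jz_j,$$

where $\zeta$ is continuous, equals $1$ on the valley at $0$ and $-1$ on the other valley, and is linear on the bulks. The field $Z$ will serve as a calibration, that is, a flow which certifies lower bounds on cuts.

In the zone of $j$ we have $w-|Z|=t^2(1-\chi(t/u_j))$. Where $\chi(t/u_j)\ne0$, this is at least $(u_j^2/4)\cdot4(t/u_j-1)^2=(t-u_j)^2$. Let $\operatorname{dist}$ denote the vertical distance to the nearest of the four sheets $t=0$, $t=\pm1/2$, $t=f_+$ and $t=-f_-$. Then

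$$w-|Z|\ge\operatorname{dist}^2\ \text{ in the valleys},\qquad w-|Z|\ge W-2\ \text{ in the bulks}.\tag{7}$$

On the graph $t=u_j(y)$, $y\in U_j$, direct differentiation gives

$$Z=\frac{(-\nabla u_j,1)}{1+|\nabla u_j|^2},\qquad w=|Z|=(1+|\nabla u_j|^2)^{-1/2}.\tag{8}$$

**Step 4: smoothness.** On $U_j$ we have $|Dg_j|\le2N^4$ and $|D^2g_j|\le2N^8$. Put $\epsilon=N^5f_j/g_j$. For large $N$,

$$|D^iu_j|\le\epsilon^if_j^{1-i}\quad(1\le i\le4),\qquad f_j\le\epsilon\le\tau N^7g_j^{k-1}.$$

Fix $y_0\in U_j$ and measure all lengths in units of $f_j(y_0)$. The formula for $z_j$ is invariant under this rescaling. At $y_0$ the rescaled height has absolute value 1, and its $i$-th derivative is at most $\epsilon^i$.

Every term of $\partial_t\xi_j$ contains a derivative of the height. Every term of $\operatorname{div}_y\xi_j$ contains two first derivatives or a higher derivative. These properties persist under further differentiation. Hence the two expressions, together with their rescaled derivatives up to order two, are $O(\epsilon)$ and $O(\epsilon^2)$, respectively. The term $t^2\chi(t/u_j)$ is $O(f_j^2)$ in the same sense. Since

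$$|e_t+z_j|^2=(1+\operatorname{div}_y\xi_j)^2+|\partial_t\xi_j|^2,$$

we obtain, in the original units and with $C$ depending only on $d$,

$$|D\xi_j|\le C\epsilon,\qquad|D^iF_j|\le C\epsilon^2f_j^{-i}\quad(0\le i\le2).\tag{9}$$

As $\epsilon\to0$ at $\partial U_j$, each $\xi_j$ is $C^1$ on the torus. Thus $z_j$ is continuous and has zero distributional divergence. Moreover, $f_+$ and $f_-$ are 1-Lipschitz, $1/2\le w\le W+1$, and $w=1+O(\tau^2N^{14})$ on the zones.

The assumption $\alpha<2$ enters here. Because $(2-\alpha)k\ge2$,

$$\epsilon^2/f_j^\alpha=N^{10}(\tau s_j)^{2-\alpha}g_j^{(2-\alpha)k-2}\le N^{14}\tau^{2-\alpha}\le1.$$

By (9), the function $F_+=\sum_eF_e$ satisfies $|F_+|\le Cf_+^\alpha$ everywhere, and $|D^2F_+|\le Cf_+^{\alpha-2}$ where $f_+>0$.

Consider a second difference of $F_+$ at $x$ with increment $x'$. If $|x'|\le f_+(x)/2$, then $f_+\ge|x'|$ along the segment, and Taylor's formula gives the bound $C|x'|^\alpha$. Otherwise $f_+\le3|x'|$ at all three points, which gives the same bound. The sum over vertices is treated identically.

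Thus $w$ satisfies (1) with a constant independent of $G$ and $\alpha$. By (4), its squared first differences are also $O(|x'|^\alpha)$. Taylor's formula now shows that $w^{1/a}$ satisfies (1) as well. Hence $p\in\mathcal P(\alpha,L_0)$ for some $L_0=L_0(d,a,b)$.

**Step 5: cliques give good clusterings.** From now on we compute cuts with weight $w$ and volumes with weight $w^{b/a}$. Put

$$\mu(S)=\frac{\operatorname{vol}(S)}{\operatorname{vol}(\mathbb T^d)},\qquad Q(S)=\frac{\operatorname{cut}(S)}{\mu(S)(1-\mu(S))}.$$

The ratio $\operatorname{Ncut}_p(S)/Q(S)$ is independent of $S$ and lies between positive constants.

Under the weight $w_1^{b/a}$, the slab $S^\circ=\{-1/2<t<0\}$ has half of the total volume minus $\omega(s^*-N^3)$. The set $S_A$ differs from $S^\circ$ only in the lenses, and $|S_A|-|S^\circ|=\omega(s(A)-N^3)$. The weights $w$ and $w_1$ agree outside the zones, and both are $1+O(\tau^2N^{14})$ inside them. Therefore, for every $A$,

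$$\operatorname{vol}(S_A)-\tfrac12\operatorname{vol}(\mathbb T^d)=\omega(s(A)-s^*)+O(\tau^3N^{17}).\tag{10}$$

If $A$ is closed, then up to a null set $S_A=\{-1/2<t<u_A(y)\}$, where

$$u_A=\sum_{e\in A}u_e+\sum_{v\notin A}u_v.$$

Closedness ensures that the summands have disjoint supports. By (8), and since $w=1$ on the two flat sheets, the upper and lower boundary each contribute exactly 1 to the cut. If $A$ is a $q$-clique, (10) gives

$$Q(S_A)\le8+C\tau^6N^{34}\le8+\tau^5.\tag{11}$$

**Step 6: a lower bound for all clusterings.** Let $S$ be any clustering, and let $x_\pm$ be the fraction of $\Omega_\pm$ that it occupies. Passing to the complement if necessary, assume that $x_+\le1/2$. In this step all constants are independent of $W$. The relative isoperimetric inequality on the bulks states that

$$\min(x_\pm,1-x_\pm)\le C\operatorname{Per}(S;\Omega_\pm).$$

Suppose first that $x_-\le1/2$. Then $x_\pm\le C\operatorname{cut}(S)/W$. As a function of $t$, the area of the horizontal slice of $S$ has total variation at most $\operatorname{Per}(S)\le2\operatorname{cut}(S)$. Almost every slice therefore has area at most $C\operatorname{cut}(S)$. The valleys have total width $4/W$, so

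$$\mu(S)\le C|S|\le C\operatorname{cut}(S)/W.$$

For large $W$ this gives $Q(S)\ge9$.

Suppose now that $x_->1/2$, and define the defect

$$\operatorname{def}(S)=\int_{\partial^*S}(w-Z\cdot\nu).$$

Its integrand is nonnegative by (7). The divergence of $Z$ equals $\mp2/|\Omega_\pm|$ on $\Omega_\pm$ and vanishes elsewhere. The Gauss–Green formula, which applies to $Z$ by mollification, gives

$$\operatorname{cut}(S)-\operatorname{def}(S)=2(x_--x_+)\ge2-C\operatorname{Per}(S;\Omega_-\cup\Omega_+)\ge2-\frac{C\operatorname{def}(S)}{W-2}.$$

We fix $W$ large enough for the first case and for $C/(W-2)\le1/2$. Then $\operatorname{cut}(S)\ge2+\operatorname{def}(S)/2$, and hence

$$Q(S)\ge8+2\operatorname{def}(S)+32\big(\mu(S)-\tfrac12\big)^2.\tag{12}$$

**Step 7: good clusterings give cliques.** Assume that $Q(S)\le8+\tau^4$. By Step 6, after possible complementation,

$$x_->1/2\ge x_+,\qquad\operatorname{def}(S)\le\tau^4,\qquad|\mu(S)-1/2|\le\tau^2.$$

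We show that $|S\triangle S_A|\le\omega/9$ for some $q$-clique $A$. Put $\lambda=\omega/100$ and define the disjoint *cores*

$$R_j=\{(y,t)\in Y_j:f_j(y)>3\lambda,\ \lambda<|t|<f_j(y)-\lambda\},$$

$$R_-=\{-\tfrac12+\lambda<t<-f_--\lambda\},\qquad R_+=\{f_++\lambda<t<\tfrac12-\lambda\}.$$

The complement of the cores meets each vertical line in length at most $10\lambda=\omega/10$, and $w=1+o(1)$ there. By (7), the perimeter of $S$ inside the cores is at most $\tau^4/\lambda^2$.

Each core $R$ lies between two 1-Lipschitz graphs over a convex base, which is an ellipsoid or the unit cube. Linear interpolation between the graphs maps the product of the base with $(0,1)$ onto $R$. This map has bounded derivative, and its Jacobian is the thickness of $R$. On a convex domain the $L^1$ Poincaré inequality holds with constant half the diameter (Acosta and Durán, 2004). Changing variables gives

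$$\min(|S\cap R|,|R\setminus S|)\le C\,\frac{\text{maximal thickness}}{\text{minimal thickness}}\operatorname{Per}(S;R)\le\frac{CN^2}{I}\operatorname{Per}(S;R).$$

Summed over all cores, these minority volumes are at most

$$CN^2\tau^4/(I\lambda^2)\le\tau^2N^{13d}=o(\tau N^{-8d}).\tag{13}$$

Since $\Omega_\pm\subset R_\pm$, the set $S$ nearly fills $R_-$ and nearly misses $R_+$. Let $A$ consist of those $j$ for which $S$ fills more than half of $R_j$. Then $|S\triangle S_A|$ and $\operatorname{vol}(S\triangle S_A)$ are both at most $\omega/10+o(\omega)\le\omega/9$. By (10) and the bound on $\mu(S)$, we have $|s(A)-s^*|\le1/9+o(1)$. Thus $s(A)=s^*$.

Suppose that $A$ is not closed, so that $e\in A$ and $v\notin A$ for some $v\in e$. On $O_{ve}$ both $f_e$ and $f_v$ are at least $2^{-k}\tau>3\lambda$. Hence

$$O_{ve}\times(\lambda,2\lambda)\subset R_e,\qquad O_{ve}\times(-2\lambda,-\lambda)\subset R_v.$$

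Each of these cylinders has volume at least $\tau N^{-8d}$. By (13), $S$ fills a fraction $1-o(1)$ of the upper one and a fraction $o(1)$ of the lower one. Integrating along vertical lines shows that the positive part of the measure $\partial_t\mathbf 1_S$ has mass at least $|O_{ve}|/2$ in $\{|t|<2\lambda\}$.

This part of the measure is carried by boundary points with $\nu\cdot e_t<0$. At these points $w=1+o(1)$ and $Z=e_t+o(1)$, so $w-Z\cdot\nu\ge1/2$. It follows that $\operatorname{def}(S)\ge|O_{ve}|/4>\tau^4$, a contradiction. Thus $A$ is closed, and by Step 1 it is a $q$-clique.

**Step 8: one chart suffices.** As $N\to\infty$, the weight $w$ tends to $w_0$, uniformly over all instances. Step 6 also applies to $w_0$, with $Z=\zeta e_t$. For this weight $Q(S^\circ)=8$, so (7) and (12) show that $S^\circ$ and its complement are the only minimizers.

By the compactness argument in the proof of Theorem 2, the minimizers for $w$ converge to $S^\circ$ up to complementation. They are uniformly almost minimal and $\partial S^\circ$ is smooth, so (R2) applies in every dimension. For large $N$ they are therefore covered by one fixed chart with $\varphi=4\sin(2\pi t)$. This defines $\mathcal A_0$.

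**Step 9: the reduction.** The weight $w$ is Hölder continuous, lies between constants, and can be evaluated to any number of digits in time polynomial in that number and in $N$. Rejection sampling therefore simulates the input of a polynomial-time algorithm, up to total variation distance $1/100$, in time $\operatorname{poly}(N,n)$.

Suppose the algorithm has rate $\varepsilon_n$, and choose $n$ so that $\varepsilon_n=o(\tau^4)$. If $G$ has a $q$-clique, then by (11) the output satisfies $Q(S_n)\le8+\tau^4$ with probability greater than $0.6$. By Step 7, $S_n$ or its complement is within $\omega/9$ of $S_A$ for a clique $A$. Each vertex lens has volume $N^2\omega$. A grid approximation of $S_n$ to accuracy $\omega$ thus reveals the vertices of $A$, and we check that they form a clique. The same decoding works for a set within $o(\tau^4)$ of a minimizer.

For estimation of the value, note that $\min Q\le8+\tau^5$ if there is a clique and $\min Q>8+\tau^4$ otherwise. The factor between $Q$ and $\operatorname{Ncut}_p$ can be computed to accuracy $o(\tau^4)$ by quadrature.

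In each case we decide Clique with bounded error in time $\operatorname{poly}(N,n)$. Recall that $\tau^4=N^{-28k-160d}$. For the rate $n^{-c}$ a polynomial $n$ suffices. Then NP is contained in BPP, which is equivalent to NP = RP. For the rate $(\log n)^{-\beta}$ we have $\beta>28k+160d$, so $n=\lceil\exp(N^\theta)\rceil$ suffices for some $\theta<1$. This contradicts rETH. ∎

## 6 Discussion

Von Luxburg et al. (2007) showed, for fixed similarity functions, that a polynomial budget of candidates is enough for consistency. For the limit objective of neighborhood graphs, our theorems describe what polynomial time can achieve beyond consistency. With two derivatives, boundedly many seeds with finely spaced labels give a polynomial rate. Below two derivatives, about $\log n/\log\log n$ seeds give a logarithmic rate, and under rETH no efficient method can improve more than its exponent. The lower bound covers spectral, semidefinite and total variation relaxations, followed by any efficient post-processing.

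Computational barriers in statistics are often driven by growing dimension and derived from average-case assumptions, as in Berthet and Rigollet (2013). The barrier here appears in dimension four, follows from a worst-case assumption, and is controlled by smoothness. The hard densities even have two pronounced clusters. Their difficulty lies entirely in the precise position of the boundary.

The closest precedent for the threshold is analytic. Jerrard et al. (2018) proved uniqueness for weighted least gradient problems with $C^{1,1}$ weights and gave counterexamples with $C^{1,\theta}$ weights for every $\theta<1$. Our lenses exploit the same loss of uniqueness, using the classical method of calibrations. The new steps are to couple many such choices through their vertical order and to prove stability with a polynomial gap. On the algorithmic side, enumeration of a few nonconvex directions goes back to Vavasis (1992), and control of a solution by finitely many local averages appears in Foias and Titi (1991).

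We have treated two clusters on a domain without boundary, and we do not claim that the exponents in the table are optimal. The degree of the polynomial running time depends on $L$ and the atlas, so the algorithm is a theoretical one. Two dimension ranges remain open. For $d=3$ the needles would have to lie in a plane, and our reduction does not apply. For $d\ge8$ optimal boundaries may be singular, and we do not know whether Theorem 2 holds without an atlas assumption.

## References

G. Acosta and R. Durán. An optimal Poincaré inequality in $L^1$ for convex domains. *Proc. Amer. Math. Soc.*, 132, 2004.

E. Arias-Castro, B. Pelletier, and P. Pudlo. The normalized graph cut and Cheeger constant: from discrete to continuous. *Adv. Appl. Probab.*, 44, 2012.

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

T. Chu, G. Miller, and N. Walkington. Spectral clustering on large datasets: when does it work? arXiv:2305.06541, 2023.

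C. Foias and E. Titi. Determining nodes, finite difference schemes and inertial manifolds. *Nonlinearity*, 4, 1991.

N. García Trillos, R. Murray, and M. Thorpe. From graph cuts to isoperimetric inequalities: convergence rates of Cheeger cuts on data clouds. *Arch. Ration. Mech. Anal.*, 244, 2022.

N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent, and X. Bresson. Consistency of Cheeger and ratio graph cuts. *JMLR*, 17, 2016.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

R. Jerrard, A. Moradifam, and A. Nachman. Existence and uniqueness of minimizers of general least gradient problems. *J. Reine Angew. Math.*, 734, 2018.

D. Johnson and K. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Math. Oper. Res.*, 8, 1983.

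F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.

M. Maier, U. von Luxburg, and M. Hein. How the result of graph clustering methods depends on the construction of the graph. *ESAIM Probab. Stat.*, 17, 2013.

T. Müller and M. Penrose. Optimal Cheeger cuts and bisections of random geometric graphs. *Ann. Appl. Probab.*, 30, 2020.

I. Tamanini. Boundaries of Caccioppoli sets with Hölder-continuous normal vector. *J. Reine Angew. Math.*, 334, 1982.

I. Tamanini. *Regularity Results for Almost Minimal Oriented Hypersurfaces in $\mathbb R^n$*. Quaderni del Dipartimento di Matematica, Università di Lecce, 1984.

S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Programming*, 57, 1992.

U. von Luxburg, S. Bubeck, S. Jegelka, and M. Kaufmann. Consistent minimization of clustering objective functions. *NIPS*, 2007.
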